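# The Complexity of Stochastic Quasiconcave Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of the expected value of a monotone quasiconcave function of random outcomes. The outcomes are jointly concave in the decision and in a log-concave random vector, whose law is known only through samples. This setting extends the robust data-driven model of Wu, Haskell, Huang and Xu to stochastic uncertainty, a direction they left open. Taking expectations destroys quasiconcavity. Nevertheless, we show that in every dimension the objective is within $\varepsilon$ of a maximum of $\exp(O(\varepsilon^{-1/2}))$ concave functions. We then compute a globally $\varepsilon$-optimal decision from polynomially many samples, in time $\exp(O(\sqrt{\sigma/\varepsilon}))$ times a polynomial, where $\sigma$ bounds the standard deviation of the optimal payoff. Up to polynomial factors and the constant in the exponent, no oracle algorithm does better. Under the exponential time hypothesis, the exponent $\varepsilon^{-1/2}$ is also optimal for explicit linear instances. We determine the dependence on the number of preference data points as well, and show that the exponent falls to $\varepsilon^{-1/4}$, up to logarithms, for a single attribute.

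**Keywords:** stochastic optimization, robust optimization, quasiconcave functions, log-concave measures, oracle complexity

## 1 Introduction

A decision maker is usually unsure both of what a decision will produce and of what the result is worth. Wu et al. (2025) treat the second difficulty. They bound an unknown quasiconcave valuation from below at $J$ data points, and maximize its worst case with $O(\log J)$ convex programs. In their model the argument of the valuation is a deterministic function of the decision, and they ask for an extension to stochastic uncertainty. We determine how much harder the problem becomes when that argument is random and we maximize the expected valuation.

Let $\mathcal Z\subset\mathbb R^T$ be a convex set of decisions, let $\xi$ be a random vector, and let $G(z,\xi)\in\mathbb R^N$ be a vector of outcomes. For a monotone quasiconcave $f:\mathbb R^N\to[0,1]$, we consider
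$$\max_{z\in\mathcal Z}\ F(z)\triangleq\mathbb E\,f(G(z,\xi)).\tag{1}$$
We assume that $G$ is jointly concave and that $\xi$ is log-concave. These are the classical conditions under which chance constraints are convex. They allow Gaussian, uniform and exponential noise. They cover additive shocks $g(z)+A\xi$, sales $\min\{z_n,\xi_n\}$, negative distances $-\|z-\xi_n\|_2$ to random customers, and values of linear maximization problems whose right-hand sides are affine in $(z,\xi)$. They do not cover bilinear portfolio returns.

Even under these conditions, the upper level sets of $F$ can be disconnected. Binary search over levels then no longer leads to convex problems, and local methods can stop at suboptimal points.

This loss of quasiconcavity has a long history. On the line, convolution with a log-concave density preserves unimodality (Ibragimov, 1956). The statement fails in the plane (Sherman, 1955). Without log-concavity, any number of modes can appear even on the line (Sato, 1993).

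On the algorithmic side, the case where $f$ is an indicator is a convex problem (Prékopa, 1973); see Kannan et al. (1995) for a related randomized algorithm. The stochastic method of Hazan et al. (2015) assumes that sample averages retain a local form of quasiconvexity. Luxenberg et al. (2022) use concave minorants to optimize nonconcave utilities locally. Li and Deshpande (2010) give approximation schemes for the expected utility of a scalar sum of independent weights in combinatorial problems. Schemes for objectives that depend on a fixed number of linear forms (Goyal and Ravi, 2013; Mittal and Schulz, 2013) are the closest in method, but their cost is exponential in that number. Problem (1) involves a continuum of level sets. We know of no earlier global approximation scheme for it with polynomial dependence on the dimension.

Our contributions are the following.

- **(Theory)** We approximate $F$ from below, within $\varepsilon$, by a maximum of $\exp(O(\varepsilon^{-1/2}))$ concave functions. This gives a multivariate substitute for Ibragimov's theorem: the largest possible number of $\varepsilon$-separated modes, over all dimensions, is $\exp(\Theta(\varepsilon^{-1/2}))$.
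- **(Computation)** We give an algorithm that needs only one sample of polynomial size, values of $f$ and $G$, and projections onto $\mathcal Z$. Its cost is $\exp(O(\sqrt{\sigma/\varepsilon}))$ times a polynomial. For the robust problem with fixed $J$, it is fully polynomial.
- **(Lower bounds)** We prove matching oracle lower bounds in $(\sigma,\varepsilon)$ and in $(J,\varepsilon)$, and a matching conditional lower bound in $\varepsilon$ for explicit instances. Without log-concavity, a fixed accuracy already requires exponentially many queries in $T$.

Section 2 states the assumptions. Section 3 formulates the robust problem and the main theorem. Sections 4, 5 and 6 develop the minorants, the algorithm and the lower bounds, and Section 7 concludes. Appendices A–D contain the proofs, and Appendix E treats $N=1$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\vec 1$ for the all-ones vector, $e_n$ for a coordinate vector, and $\mathbb B(x,r)$ for a closed Euclidean ball. Vector inequalities are componentwise, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants.

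## 2 Preliminaries

A function $f$ is *quasiconcave* if all sets $\{f\ge v\}$ are convex, and *monotone* if $x\le x'$ implies $f(x)\le f(x')$. A nonnegative function is *log-concave* if its logarithm is concave, with $\log 0=-\infty$. A random vector is log-concave if it has a log-concave density on the affine hull of its support.

**Assumption 2.1.**

(a) $\mathcal Z$ is convex and compact, and $\xi$ is log-concave with support $\Xi$.

(b) Each component of $G:\mathcal Z\times\Xi\to\mathbb R^N$ is continuous and jointly concave.

(c) $f:\mathbb R^N\to[0,1]$ is monotone, quasiconcave, and $L$-Lipschitz for $\|\cdot\|_\infty$.

The next assumption fixes the scale of the problem. Only the algorithm uses it.

**Assumption 2.2.** We know $\rho$ and $R$ such that:

(a) $\mathbb B(0,1)\subset\mathcal Z\subset\mathbb B(0,\rho)$.

(b) $\mathbb P\{f(G(z,\xi)+R\vec 1)=1\}\ge1/2$ for all $z\in\mathcal Z$.

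If the outcomes lie in a compact set on which $f$ attains the value one, then the $\|\cdot\|_\infty$-diameter of that set can serve as $R$.

An *operation* is an evaluation of $f$ or $G$, a projection onto $\mathcal Z$, a random draw, or an elementary real operation. A random decision $\hat z$ is *$\varepsilon$-optimal* if $\mathbb E F(\hat z)\ge\max F-\varepsilon$. Throughout, $0<\varepsilon\le1/2$. We write $\sigma(z)$ for the standard deviation of $f(G(z,\xi))$, so $\sigma(z)\le1/2$.

We use two classical results.

**Theorem 2.3.**

(i) (Prékopa, 1973) Let $\mathcal Y$ be convex and $\xi$ log-concave. If $\chi$ is bounded, Borel and log-concave on $\mathcal Y\times\Xi$, then $y\mapsto\mathbb E\chi(y,\xi)$ is log-concave.

(ii) (Massart, 1990) The empirical distribution function of $S$ independent copies of a real random variable is uniformly within $t$ of the true one, with probability at least $1-2e^{-2St^2}$.

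## 3 Stochastic Robust Optimization Problem

Let $(\theta_j,v_j)_{j\in[J]}$ be a data sample, normalized and sorted so that $0=v_0<v_1\le\dots\le v_J=1$. Let $\mathcal U$ consist of all $f$ that satisfy Assumption 2.1(c) and $f(\theta_j)\ge v_j$ for $j\in[J]$. The robust problem is
$$\max_{z\in\mathcal Z}\ \min_{f\in\mathcal U}\ \mathbb E\,f(G(z,\xi)).\tag{2}$$
Put $\tilde\theta_i=\theta_i-(v_i/L)\vec 1$, and define
$$g_j(x)=L\max_{\lambda}\ \min_{n\in[N]}\Big(x_n-\sum_{i\ge j}\lambda_i\tilde\theta_{i,n}\Big),\qquad \psi(x)=\Big(\max_{j\in[J]}\min\{v_j,g_j(x)\}\Big)_+,$$
where $\lambda$ ranges over probability vectors on $\{j,\dots,J\}$. We call $\psi$ the *envelope* of the data. It can be evaluated by linear programming. The next proposition is the level set description of Wu et al. (2020, 2025), in our normalization.

**Proposition 3.1.** Each $g_j$ is concave and monotone, and $\{\psi\ge v\}=\{g_j\ge v\}$ for $v\in(v_{j-1},v_j]$. The function $\psi$ is the least element of $\mathcal U$. Hence Problem (2) is Problem (1) with $f=\psi$.

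We can now state the main result.

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, consider either of the following classes of instances, with the indicated value of $\Lambda$.

(a) Some optimal decision has $\sigma(z)\le\sigma$, for a given $\sigma\in(0,1]$. Here $\Lambda=\sqrt{\sigma/\varepsilon}$.

(b) The function $f$ is the envelope of at most $J$ data points. Here $\Lambda=\bar J\log\big(e/(\bar J\sqrt\varepsilon)\big)$, with $\bar J=\min\{J,\varepsilon^{-1/2}\}$.

Then the following hold.

(i) An $\varepsilon$-optimal decision can be computed from $P$ samples of $\xi$ in $e^{C\Lambda}P$ operations, where $P$ is a fixed polynomial in $T,\rho,LR$ and $1/\varepsilon$.

(ii) Suppose $\sigma/\varepsilon\ge C$ in case (a), and $J\ge4$ and $\varepsilon\le c$ in case (b). Every randomized algorithm that is $\varepsilon$-optimal on the class needs $e^{c\Lambda}$ queries to $G$. This holds even if it knows $f$ and the law of $\xi$, and even if $T,\rho\le\varepsilon^{-1/2}$ and $LR\le3$.

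The bound in (i) depends neither on $N$ nor on the dimension of $\xi$. Case (a) always applies with $\sigma=1/2$.

**Example 3.1.** Let $G(z,\xi)=g(z)+\xi$, where $\xi$ is Gaussian with coordinate variances at most $s^2$ and arbitrary correlations. Since $\|\nabla f\|_1\le L$, the Gaussian Poincaré inequality gives $\sigma(z)\le Ls$. The exponent is then $O(\sqrt{Ls/\varepsilon})$, for any number of attributes and data points.

## 4 Concave Minorants

For $r\ge0$ and $v\in(0,1]$, let
$$p_v(z,r)=\mathbb P\{f(G(z,\xi)+r\vec 1)\ge v\}.$$
The shift $r$ is needed only in Section 5, and we omit it when it is zero.

We use two versions of these probabilities, and write $q_v(z,r)$ for either. The *plain* version is $q_v=p_v$. The *averaged* version applies when $f=\psi$: for $v\in(v_{j-1},v_j]$, it is the average of $p$ over that interval.

**Proposition 4.1.** In both versions, $q_v(z,r)$ is log-concave in $(z,r)$, nonincreasing in $v$, and nondecreasing in $r$. Moreover, $\int_0^1q_v(z,r)\,dv=\mathbb E f(G(z,\xi)+r\vec 1)$.

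Thus $F$ is an integral of log-concave functions that are ordered pointwise. Guessing their values gives a concave minorant of $F$, and the ordering limits the number of guesses we need.

**Definition 4.1.** A *profile* is a step function $w:(0,1]\to[0,1]$. Its *minorant* is
$$F_w(z)=\int_{\{w>0\}}w(v)\Big(1+\log\frac{q_v(z)}{w(v)}\Big)\,dv.$$

**Proposition 4.2.** The function $F_w:\mathcal Z\to[-\infty,1]$ is concave, and $F_w\le F$. If $w(v)\le q_v(z)$ for all $v$, then, with $0/0=0$,
$$F(z)-F_w(z)\le\int_0^1\frac{(q_v(z)-w(v))^2}{q_v(z)}\,dv\le4\int_0^1\Big(\sqrt{q_v(z)}-\sqrt{w(v)}\Big)^2dv.\tag{3}$$

This type of tangent bound is familiar from the EM algorithm (Dempster et al., 1977). Its error is quadratic in the error of the guess, which is the source of the square root in Theorem 3.2.

**Definition 4.2.** A finite family $\mathcal W$ of profiles *$\varepsilon$-covers* $z$ if some $w\in\mathcal W$ satisfies $w\le q(z)$ and $F_w(z)\ge F(z)-\varepsilon$. It has *floor* $\beta\in(0,1/2]$ if all nonzero values of its profiles are at least $\beta$.

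**Theorem 4.3.**

(i) For $\sigma\in(0,1]$, there is an explicit family $\mathcal W$, depending only on $\sigma$ and $\varepsilon$, with floor $c\varepsilon^2$ and
$$\log|\mathcal W|\le C\big(\sqrt{\sigma/\varepsilon}+\log(1/\varepsilon)\big).$$
In the plain version, it $\varepsilon$-covers every $z$ with $\sigma(z)\le\sigma$.

(ii) If $f=\psi$, there is an explicit family with floor $\varepsilon/9$ and at most $\binom{J+\lceil2/\sqrt\varepsilon\rceil}{J}$ profiles. In the averaged version, it $\varepsilon$-covers every $z$.

Part (i) adapts the dyadic partitions of Birman and Solomjak (1967) to a variance constraint. It has a consequence for convolutions. Call two points *$\varepsilon$-separated* for $F$ if every continuous path between them contains a point where $F$ is more than $\varepsilon$ below both endpoint values.

**Corollary 4.4.** Consider $F(z)=\mathbb E f(z+\xi)$, where $f:\mathbb R^d\to[0,1]$ is any Borel quasiconcave function and $\xi$ is log-concave. Let $K(\varepsilon)$ be the largest size of a pairwise $\varepsilon$-separated set, over all $d$, $f$ and $\xi$. Then $\log K(\varepsilon)=\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.

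## 5 Profile Search

Theorem 4.3 reduces Problem (1) to maximizing each $F_w$. We cannot do this directly from samples, because $q_v(z)$ may be zero or exponentially small on most of $\mathcal Z$.

We therefore allow every outcome to be raised by $r$, at a price $Lr$. The same shift underlies the risk measure representations of Brown et al. (2012) and Wu et al. (2025). Here it produces a bounded concave function that depends only on probabilities large enough to estimate.

Fix a family with floor $\beta$, and put $B=1+LR$. For measurable $q:(0,1]\to[0,1]$, define
$$\Phi_w(q)=\int_{\{w>0\}}w(v)\Big(1+\log\frac{q_v}{w(v)}\Big)dv+B\min\Big\{0,\inf_{v:\,w(v)>0}\log\frac{q_v}{\beta}\Big\},$$
and let
$$H_w(z)=\sup_{0\le r\le R}\{\Phi_w(q(z,r))-Lr\},\qquad\bar\Phi_w=\max\{\Phi_w,-LR\}.$$

**Proposition 5.1.**

(i) $H_w$ is concave and $-LR\le H_w\le F$. If $w\le q(z)$, then $H_w(z)\ge F_w(z)$.

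(ii) Replacing $\Phi_w$ by $\bar\Phi_w$ does not change $H_w$. The functional $\bar\Phi_w$ is nondecreasing, and it is $e(1+B)/\beta$-Lipschitz in the supremum norm.

We estimate $H_w$ as follows. Set
$$M=2B,\quad\alpha=\frac{\varepsilon}{2M},\quad s=\frac\alpha2,\quad\delta=\frac{\varepsilon s}{6\rho T},\quad I=\Big\lceil\Big(\frac{\rho TM}{s\varepsilon}\Big)^2\Big\rceil.$$
Let $\mathcal R$ be a uniform grid of $[0,R]$ with $\lceil LR/\delta\rceil+1$ points, including the endpoints. Let $x'$ be a nearest point to $x$ in the cubic lattice of spacing $\delta s/(4M\sqrt T)$. Let $\hat q$ denote $q$ computed under the empirical law of a sample $\xi^1,\dots,\xi^S$. Whenever $\mathbb B(x,s)\subset\mathcal Z$, put
$$\hat H_w(x)=\max_{r\in\mathcal R}\{\bar\Phi_w(\hat q(x',r))-Lr\}.$$

> **Algorithm 1: Profile search**
>
> 1. Draw one independent sample $\xi^1,\dots,\xi^S$.
> 2. For each $w\in\mathcal W$, start at $x_1=0$. For $t\in[I]$, draw $u_t$ uniformly from the unit sphere and set
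> $$x_{t+1}=\operatorname{Proj}_{(1-\alpha)\mathcal Z}\Big(x_t+\frac{\rho}{M\sqrt I}\,\hat H_w(x_t+su_t)\,u_t\Big).$$
> Let $z_w$ be the average of $x_1,\dots,x_I$.
> 3. Return the point $\hat z=z_w$ with the largest $\hat H_w(z_w)$.

Step 2 is the one-point gradient method of Flaxman et al. (2005), applied to a slightly biased oracle.

**Theorem 5.2.** There is a sample size $S$, polynomial in $T,\rho,LR,1/\beta$ and $1/\varepsilon$, for which Algorithm 1 satisfies $\mathbb E F(\hat z)\ge F(z)-6\varepsilon$ for every $z$ that $\mathcal W$ $\varepsilon$-covers. The number of operations per profile is polynomial in the same quantities and in the number of steps of the profile.

## 6 Lower Bounds

Our log-concave hard instances all use one scalar shock $\xi\in[0,1]$, with density $\pi(t)=\frac23(2-t)$. Thus
$$\mathbb P\{\xi\ge t\}=\tfrac13\big((2-t)^2-1\big),\qquad t\in[0,1].\tag{4}$$
Call a continuous $\varphi:[-1,1]^m\to[0,m]$ *admissible* if $\varphi(u)-\|u\|_2^2$ is concave. Every admissible function, scaled by about $m^{-3}$, is the objective of a robust problem.

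**Proposition 6.1.** Let $m\ge1$, $J=N=3m+1$, $L=3$ and $\gamma=1/(72J^3)$. There are a rational data sample of size $J$ and a constant $A$ with the following property. For every admissible $\varphi$, there is a continuous concave map $y:[-1,1]^m\to\mathbb R^N$ such that
$$\mathbb E\,\psi(y(u)+\xi\vec 1)=A+\gamma\varphi(u).$$
The vector $y(u)$ depends only on $u$ and $\varphi(u)$. Assumption 2.2 holds with $\rho=\sqrt m$ and $R=1$.

In the next theorem the algorithm knows $\mathcal Z$, $f$ and the law of the noise. A *query* at $z$ reveals the germ of $G(\cdot,\xi)$ at $z$ for every $\xi$, including all derivatives that exist. The proof uses the hidden bump argument of Nemirovski and Yudin (1983).

**Theorem 6.2.**

(i) Suppose $1000m\sqrt\varepsilon\le1$. Every randomized algorithm that is $\varepsilon$-optimal on the instances of Proposition 6.1 needs at least $\frac12(1000m\sqrt\varepsilon)^{-m}-1$ queries.

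(ii) If log-concavity is dropped, then $2^{T-1}-1$ queries are needed for $\varepsilon=10^{-7}$, even with $J=N=4$.

The difficulty remains when nothing is hidden. Call an instance of Problem (2) *explicit* if its data are rational, $\mathcal Z$ is a rational polytope, $G$ is rational and affine, and $\xi$ has the law (4). The randomized exponential time hypothesis (ETH; cf. Impagliazzo and Paturi, 2001) asserts that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$.

**Theorem 6.3.** Under randomized ETH, no algorithm finds $\varepsilon$-optimal decisions for explicit instances of length $n$ in time $\exp(o(\varepsilon^{-1/2}))\,n^{O(1)}$. Unless $\mathrm{NP}=\mathrm{RP}$, none runs in time polynomial in $n$ and $1/\varepsilon$. Both statements hold for instances that satisfy Assumption 2.2 with $LR=3$ and $\rho=n^{O(1)}$.

The reduction passes through norm maximization, whose NP-hardness is classical (see Bodlaender et al., 1990).

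## 7 Conclusion

With deterministic outcomes, robust quasiconcave maximization takes $O(\log J)$ convex programs. With log-concave uncertainty and many data points, its complexity is $\exp(\Theta(\varepsilon^{-1/2}))$, up to polynomial factors. The dimension still enters only polynomially, and polynomially many samples suffice.

The constants in Algorithm 1 are large, and we make no claim about its practical performance. Our hard instances use a number of attributes that grows with $1/\varepsilon$. Appendix E settles $N=1$ up to logarithms in the exponent, and the exponent for each fixed $N\ge2$ remains open. It would also be useful to identify tractable models in which $G$ is concave in the decision alone.

## References

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik* 2.

Bodlaender, H. L., Gritzmann, P., Klee, V. and van Leeuwen, J. (1990). Computational complexity of norm-maximization. *Combinatorica* 10.

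Brown, D. B., De Giorgi, E. and Sim, M. (2012). Aspirational preferences and their representation by risk measures. *Management Science* 58.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* 39.

Flaxman, A. D., Kalai, A. T. and McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.

Goyal, V. and Ravi, R. (2013). An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Oper. Res. Letters* 41.

Hazan, E., Levy, K. Y. and Shalev-Shwartz, S. (2015). Beyond convexity: stochastic quasi-convex optimization. *NeurIPS*.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.* 1.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. System Sci.* 62.

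Kannan, R., Mount, J. and Tayur, S. (1995). A randomized algorithm to optimize over certain convex sets. *Math. Oper. Res.* 20.

Li, J. and Deshpande, A. (2010). Maximizing expected utility for stochastic combinatorial optimization problems. arXiv:1012.3189.

Luxenberg, E., Schiele, P. and Boyd, S. (2022). Portfolio optimization with cumulative prospect theory utility via convex optimization. arXiv:2209.03461.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Mittal, S. and Schulz, A. S. (2013). An FPTAS for optimizing a class of low-rank functions over a polytope. *Math. Programming* 141.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Sato, K. (1993). Convolution of unimodal distributions can produce any number of modes. *Ann. Probab.* 21.

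Sherman, S. (1955). A theorem on convex sets with applications. *Ann. Math. Statist.* 26.

Wu, J., Haskell, W. B., Huang, W. and Xu, H. (2020). Efficiently computing the quasiconcave envelope with incomplete information. arXiv:2008.13309.

Wu, J., Haskell, W. B., Huang, W. and Xu, H. (2025). Robust data-driven quasiconcave optimization. arXiv:2508.19787.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

Each $g_j$ is a partial maximum of a jointly concave function, so it is concave. It is also monotone and $L$-Lipschitz, and $g_1\ge\dots\ge g_J$.

Let $v\in(v_{j-1},v_j]$. Then $\psi(x)\ge v$ exactly when $g_i(x)\ge v$ for some $i\ge j$, that is, when $g_j(x)\ge v$. Hence $\psi$ is quasiconcave. It inherits monotonicity and the Lipschitz bound from the $g_j$. Since $g_j(\theta_j)\ge v_j$, we get $\psi\in\mathcal U$.

Now let $f\in\mathcal U$ and $g_j(x)\ge v$. Then $x$ dominates a convex combination of the points $\theta_i-((v_i-v)/L)\vec 1$, $i\ge j$. The Lipschitz bound gives $f\ge v$ at each of these points. Quasiconcavity and monotonicity give $f(x)\ge v$. Thus $f\ge\psi$. ∎

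### A.2 Proof of Theorem 3.2

(i) Apply Theorem 5.2 with $\varepsilon/6$ in place of $\varepsilon$. In case (a), use Theorem 4.3(i), and absorb the factor $\varepsilon^{-C}$ into $P$. In case (b) with $J>\varepsilon^{-1/2}$, use the same family with $\sigma=1/2$. If $J\le\varepsilon^{-1/2}$, use Theorem 4.3(ii), whose family has size at most $(4e/(J\sqrt\varepsilon))^J\le e^{C\Lambda}$. The constructions in Section B.3 list these families within the stated number of operations.

(ii) In case (a), replace $\psi$ in Proposition 6.1 by $1-\sigma+\sigma\psi$. All standard deviations are then at most $\sigma$, and accuracy $\varepsilon$ corresponds to accuracy $\varepsilon/\sigma$ in the original instance. Theorem 6.2(i) with $m=\lfloor\sqrt{\sigma/\varepsilon}/2000\rfloor$ gives $2^{m-1}-1$ queries.

In case (b), take $m=\min\{\lfloor(J-1)/3\rfloor,\lfloor1/(2000\sqrt\varepsilon)\rfloor\}$. Then $c\bar J\le m\le\bar J$, and
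$$\log\frac1{1000m\sqrt\varepsilon}\ge\max\Big\{\log2,\ \log\frac1{1000\bar J\sqrt\varepsilon}\Big\}\ge c\log\frac e{\bar J\sqrt\varepsilon}.$$
Theorem 6.2(i) gives $\frac12e^{c\Lambda}-1$ queries. Since $\Lambda\ge1+\frac12\log(1/\varepsilon)$, the claim follows after decreasing $c$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

The map $X(z,r,\xi)=G(z,\xi)+r\vec 1$ is concave, and $f$ is monotone and quasiconcave. So $\{f(X)\ge v\}$ is convex in $(z,r,\xi)$, and its indicator is log-concave.

When $f=\psi$, Proposition 3.1 shows that the average of these indicators over a nonempty interval $(v_{j-1},v_j]$ is
$$\frac{\big(\min\{g_j(X),v_j\}-v_{j-1}\big)_+}{v_j-v_{j-1}}.$$
This is the positive part of a concave function, so it is log-concave too. Theorem 2.3(i) applies in both cases.

The monotonicity statements and the integral formula are immediate for $p$, and averaging preserves them. ∎

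### B.2 Proof of Proposition 4.2

Concavity follows from Proposition 4.1. The inequality $\log t\le t-1$ at $t=q/w$ gives $w(1+\log(q/w))\le q$, so $F_w\le F$.

For $0<w\le q$, the same inequality at $t=w/q$ gives
$$q-w+w\log\frac wq\le\frac{(q-w)^2}q=(\sqrt q-\sqrt w)^2\,\frac{(\sqrt q+\sqrt w)^2}q\le4(\sqrt q-\sqrt w)^2.$$
When $w=0$ the loss is $q$, and the same bounds hold. Integration gives (3). ∎

### B.3 Proof of Theorem 4.3

(i) Put $k=\lceil\sqrt{\sigma/\varepsilon}+\log_2(1/\varepsilon)\rceil$ and $n=2^{10}k$. Let $\tau=2^{-\kappa}$ be the power of two in $(2^{-15}\varepsilon/k,\ 2^{-14}\varepsilon/k]$.

*The family.* Take any partition of $(0,1]$ into at most $n$ intervals, obtained by repeated halving to depth at most $\kappa$. List its intervals $I_i=(l_i,r_i]$ from left to right, and put $s_i=\sqrt{\tau/|I_i|}$. Choose integer multiples $b_i\in[0,1]$ of $s_i$ such that
$$b_{i-1}-2s_i\le b_i\le b_{i-1}+s_{i-1},\qquad\text{where }b_0=1,\ s_0=0.\tag{5}$$
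Let $w=b_i^2$ on $I_i$, and let $\mathcal W$ consist of all such profiles. Their nonzero values are at least $\tau$. Since $k\le2/\varepsilon$, we have $\tau\ge2^{-16}\varepsilon^2$.

There are at most $4^n$ full binary trees with at most $n$ leaves. Fix one, and let $d_i$ be the depth of $I_i$. By (5), there are at most three choices for $b_1$. For $i\ge2$, given $b_{i-1}$, the number of choices for $b_i$ is at most
$$3+s_{i-1}/s_i\le4\cdot2^{|d_i-d_{i-1}|/2}.$$
The paths between consecutive leaves use each edge at most twice, so $\sum_{i\ge2}|d_i-d_{i-1}|\le4n$. Hence $|\mathcal W|\le4^n\cdot4^n\cdot2^{2n}=64^n$.

*A partition adapted to $z$.* Suppose $\sigma(z)\le\sigma$. Write $Y=f(G(z,\xi))$, $\mu=\mathbb EY$ and $a(v)=\sqrt{\mathbb P\{Y\ge v\}}$. Starting from $(0,1]$, halve an interval $(l,r]$ whenever its *drop* $a(l)-a(r)$ exceeds $\sqrt{\tau/(r-l)}$. No interval of length at most $\tau$ is halved.

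Let $N_h$ be the number of halved intervals of length $h$. Their drops sum to at most one, so
$$N_h\le\sqrt{h/\tau}.\tag{6}$$
For a second bound, fix $t>0$ and use Chebyshev's inequality. The intervals with $l\ge\mu+t$ have total drop at most $a(\mu+t)\le\sigma/t$. Those with $r\le\mu-t$ have total drop at most
$$1-a(\mu-t)\le\mathbb P\{Y<\mu-t\}\le\min\{1,\sigma^2/t^2\}\le\sigma/t.$$
At most $2+2t/h$ intervals of length $h$ remain. Therefore $N_h\le2+2t/h+2(\sigma/t)\sqrt{h/\tau}$. Taking $t^2=\sigma h^{3/2}\tau^{-1/2}$ gives
$$N_h\le2+4\sigma^{1/2}(h\tau)^{-1/4}.\tag{7}$$

Use (6) for dyadic $h\le\sigma^{2/3}\tau^{1/3}$, and (7) for larger $h$. Only $\kappa$ dyadic lengths exceed $\tau$. Summing the two geometric series, the number of leaves is at most
$$1+2\kappa+\Big(\frac1{1-2^{-1/2}}+\frac4{1-2^{-1/4}}\Big)\Big(\frac\sigma\tau\Big)^{1/3}\le1+2\kappa+29\Big(\frac\sigma\tau\Big)^{1/3}.$$
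We have $\sigma/\tau\le2^{15}k^3$ and $\kappa\le15+\log_2k+\log_2(1/\varepsilon)\le17k$. So there are at most $963k\le n$ leaves.

*The profile.* On each leaf, round $a(r_i)$ down to a multiple $b_i$ of $s_i$. The stopping rule gives
$$b_i\le a(v)\le b_i+2s_i\qquad\text{for }v\in[l_i,r_i].$$
Also $a(l_i)\in[b_{i-1},b_{i-1}+s_{i-1}]$, so (5) holds. The resulting $w$ belongs to $\mathcal W$ and satisfies $w\le q(z)$. By (3), each leaf contributes at most $16s_i^2|I_i|=16\tau$ to the error. The total is at most $16\tau n\le\varepsilon$.

(ii) Let $n=\lceil2/\sqrt\varepsilon\rceil$. On each nonempty interval $(v_{j-1},v_j]$, round the constant $\sqrt{q_v(z)}$ down to a multiple of $1/n$, and let $w$ be its square. The rounded values form a nonincreasing sequence of at most $J$ terms, so there are at most $\binom{J+n}J$ possibilities. By (3), the error is at most $4/n^2\le\varepsilon$. Nonzero values are at least $n^{-2}\ge\varepsilon/9$. ∎

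### B.4 Proof of Corollary 4.4

For the plain version with $r=0$, Sections B.1–B.3 use only that the payoff is Borel, takes values in $[0,1]$, and is jointly quasiconcave in $(z,\xi)$. They therefore apply to $f(z+\xi)$.

Suppose one profile $w$ covers both $z$ and $z'$. On the segment between them, $F\ge F_w\ge\min\{F(z),F(z')\}-\varepsilon$, so the two points are not $\varepsilon$-separated. Hence $K(\varepsilon)\le\exp(C\varepsilon^{-1/2})$.

For the lower bound, take $m=\lfloor1/(2000\sqrt\varepsilon)\rfloor$. Section D.2 constructs at least $2^m$ bumps $\varphi_x$, supported on disjoint closed balls, with $\gamma\varphi_x(x)>2\varepsilon$. Their sum $\varphi$ is admissible. Let $y$ be given by Proposition 6.1, and define
$$f(u,t)=\tfrac12\big(1+\psi(y(u)+t\vec 1)\big)\quad\text{on }[-1,1]^m\times[0,1],$$
with $f=0$ elsewhere. This function is quasiconcave. With noise $(0,\xi)$, we have $F(u,0)=(1+A+\gamma\varphi(u))/2$ for $u$ in the cube.

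We claim that $F(u,t)=\int_0^1f(u,t')\pi(t'-t)\,dt'$ is largest at $t=0$. For $t<0$ this holds because $\pi$ is nonincreasing on $[0,\infty)$. For $t>1$ we have $F=0$. For $0<t\le1$, the shift removes mass $(4t-t^2)/3$ from $[0,t]$ and adds mass $2t(1-t)/3$ to $[t,1]$. Since $\frac12\le f\le1$ on the box, the change in $F$ is at most
$$\frac{2t(1-t)}3-\frac{4t-t^2}6=-\frac{t^2}2.$$

Any path between two points $(x,0)$, with $x$ a bump center, passes through some $(u,t)$ with $u$ outside all the balls. There $F\le(1+A)/2$, which is more than $\varepsilon$ below both endpoint values. Thus $K(\varepsilon)\ge2^m$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

(i) By Proposition 4.1, $\Phi_w(q(z,r))-Lr$ is jointly concave. So its partial supremum $H_w$ is concave. The second term of $\Phi_w$, which we call the penalty, is nonpositive. Since $f$ is $L$-Lipschitz,
$$\Phi_w(q(z,r))\le\int_0^1q_v(z,r)\,dv\le F(z)+Lr,$$
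and so $H_w\le F$.

At $r=R$, every $q_v$ is at least $1/2$. The penalty vanishes, and the integrand is at least $w(1-\log2)\ge0$. Thus $H_w\ge-LR$. If $w\le q(z)$, the penalty vanishes at $r=0$, which gives $H_w(z)\ge F_w(z)$.

(ii) The replacement turns $H_w$ into $\max\{H_w,-LR\}=H_w$. Monotonicity is clear.

Put $q^+=\max\{q,\beta/e\}$. If $q\ge\beta/e$ on $\{w>0\}$, then $\Phi_w(q)=\Phi_w(q^+)$. Otherwise the penalty at $q^+$ equals $-B$, so $\Phi_w(q)\le\Phi_w(q^+)\le1-B=-LR$. In either case $\bar\Phi_w(q)=\bar\Phi_w(q^+)$. The Lipschitz bound follows because $\log$ is $(e/\beta)$-Lipschitz on $[\beta/e,1]$ and $\int w\le1$. ∎

### C.2 Proof of Theorem 5.2

*Uniform estimation.* The logarithm of the number of pairs $(x',r)$, with $x'\in\mathcal Z$ a lattice point and $r\in\mathcal R$, is bounded by a polynomial in the stated parameters. By Theorem 2.3(ii) and a union bound, a polynomial $S$ ensures that, with probability at least $1-\varepsilon$,
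$$\sup_v|\hat q_v(x',r)-q_v(x',r)|\le\frac{\delta\beta}{e(1+B)}\quad\text{for all these pairs}.$$
This covers both versions of $q$, since averaging does not increase a uniform error. Fix a sample for which this event holds.

Both $|H_w|$ and $|\hat H_w|$ are at most $M$. Suppose $\mathbb B(x,s)\subset\mathcal Z$. By concavity, $H_w$ is $(4M/s)$-Lipschitz on $\mathbb B(x,s/2)$. So rounding $x$ to $x'$ changes $H_w$ by at most $\delta$. Restricting $r$ to $\mathcal R$ costs at most $\delta$, because $r$ can be rounded up. Replacing $q$ by $\hat q$ changes the value by at most $\delta$, by Proposition 5.1(ii). Hence, for all $w$ and all such $x$,
$$|\hat H_w(x)-H_w(x)|\le3\delta.\tag{8}$$
Every $x\in(1-\alpha)\mathcal Z$ satisfies $\mathbb B(x,2s)\subset\mathcal Z$. So (8) holds at every point the algorithm evaluates.

*One run.* Let $w$ be a profile that $\varepsilon$-covers $z$, and write $H=H_w$. Let $H^s(x)$ be the average of $H$ over $\mathbb B(x,s)$. This function is concave. The divergence theorem gives $\nabla H^s(x)=(T/s)\,\mathbb E[H(x+su)u]$, with $u$ uniform on the unit sphere.

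Put $\zeta_t=(T/s)\hat H_w(x_t+su_t)u_t$. Then $\|\zeta_t\|_2\le TM/s$. By (8), the conditional mean of $\zeta_t$ given the past is within $3\delta T/s$ of $\nabla H^s(x_t)$.

The iteration is projected ascent along $\zeta_t$ with step $\eta=\rho s/(TM\sqrt I)$. For $z^\circ=(1-\alpha)z$, telescoping $\|x_t-z^\circ\|_2^2$ gives
$$\frac1I\sum_{t\in[I]}\langle\zeta_t,z^\circ-x_t\rangle\le\frac{\rho^2}{2\eta I}+\frac\eta2\Big(\frac{TM}s\Big)^2=\frac{\rho TM}{s\sqrt I}\le\varepsilon.$$
Taking expectations and using concavity,
$$H^s(z^\circ)-\mathbb EH^s(z_w)\le\varepsilon+2\rho\cdot3\delta T/s=2\varepsilon.$$
Jensen's inequality gives $H(z_w)\ge H^s(z_w)$. Each point of $\mathbb B(z^\circ,s)$ has the form $(1-\alpha)z+\alpha x$ with $x\in\mathcal Z$. So $H^s(z^\circ)\ge H(z)-2\alpha M=H(z)-\varepsilon$. With Proposition 5.1(i), we obtain
$$\mathbb EH_w(z_w)\ge H_w(z)-3\varepsilon\ge F(z)-4\varepsilon.$$

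*Selection.* If Step 3 selects $\hat w$, then (8) gives $F(\hat z)\ge H_{\hat w}(\hat z)\ge H_w(z_w)-6\delta$, and $6\delta\le\varepsilon$. The exceptional samples cost at most a further $\varepsilon$, since $0\le F\le1$. This proves the error bound.

Finally, $\hat q$ and $w$ are step functions, so $\Phi_w(\hat q)$ is a finite sum. Each profile requires $I+1$ values of $\hat H_w$, and each value requires at most $S|\mathcal R|$ evaluations of $f$ and $G$. ∎

## D Proofs for Section 6

### D.1 Proof of Proposition 6.1

*Step 1: a quadratic identity.* Put $h=1/(3J)$, and take
$$v_k=k/J,\qquad\theta_k=(2k-1)h\vec 1+he_k,\qquad k\in[J].$$
Then $\tilde\theta_k=(k-1)h\vec 1+he_k$ is componentwise nondecreasing in $k$. So $g_k(x)=3\min_n(x_n-\tilde\theta_{k,n})$.

Let $\|y\|_\infty\le h/2$ and $x=y+\xi\vec 1$. The minimum is attained at $n=k$. Hence, for $v\in(v_{k-1},v_k]$,
$$\psi(y+\xi\vec 1)\ge v\iff\xi\ge v/3+kh-y_k.$$
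The threshold lies in $[0,1]$. Integrating (4) over $v$ gives, with $a=h$ and a constant $A$,
$$\mathbb E\,\psi(y+\xi\vec 1)=A+h\sum_{k\in[J]}(2c_ky_k+y_k^2)\qquad\text{for }\|y\|_\infty\le a/2,\tag{9}$$
where $c_k=2-(2k-\frac12)h$. Also $x+\vec 1\ge\theta_J$, so we may take $R=1$.

*Step 2: the embedding.* This step uses only that $0<a\le h$ and that the $c_k\in[1,2]$ form an arithmetic progression. For $u\in[-1,1]^m$ and $|\omega|\le a/2$, define $y(u,\omega)$ by
$$(y_{3i-2},y_{3i-1},y_{3i})=\tfrac a4(u_i,-2u_i,u_i)\quad\text{for }i\in[m],\qquad y_J=\omega.$$
The linear terms cancel within each triple, so the right side of (9) becomes
$$A+\tfrac38ha^2\|u\|_2^2+h(2c_J\omega+\omega^2).\tag{10}$$
Given an admissible $\varphi$, set
$$\omega(u)=\sqrt{c_J^2+\tfrac38a^2\big(\varphi(u)-\|u\|_2^2\big)}-c_J.\tag{11}$$
The radicand is positive and concave, so $\omega$ is concave. Moreover, $|\omega(u)|\le\frac38a^2m\le a/2$. With $y(u)=y(u,\omega(u))$, expression (10) equals $A+\frac38ha^2\varphi(u)$. For $a=h$, the coefficient is $\gamma$. ∎

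### D.2 Proof of Theorem 6.2

*Bumps.* For $0<b\le1/5$, put $r=b\sqrt m$ and
$$\varphi_x(u)=\frac{r^2}4\Big(1-\frac{\|u-x\|_2^2}{r^2}\Big)_+^2.$$
This function is $C^1$. Inside $\mathbb B(x,r)$, the largest eigenvalue of its Hessian is $3\|u-x\|_2^2/r^2-1\le2$. Hence $\varphi_x$ is admissible, and so is any sum of such bumps with disjoint supports.

Choose a maximal set of centers in $[-1,1]^m$ with pairwise distances greater than $2r$, and let $K$ be its size. The balls of radius $2r$ around these centers cover the cube. The unit ball has volume at most $(5/\sqrt m)^m$, so $K\ge(5b)^{-m}$.

*Hiding a bump.* Suppose an algorithm makes at most $K/2-1$ queries, and count its output as one more query. Run it with $\varphi=0$. The balls $\mathbb B(x,r)$ are disjoint, so some center $x$ has its ball queried with probability at most $1/2$.

If that ball is not queried, the run with $\varphi=\varphi_x$ is identical, and its output has $\varphi_x=0$. The expected shortfall in $\varphi_x$ is therefore at least $r^2/8=b^2m/8$.

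(i) Take $b=200m\sqrt\varepsilon$. Since $J\le4m$, we have $\gamma\ge1/(4608m^3)$. Thus
$$\gamma\varphi_x(x)=\frac{\gamma b^2m}4\ge\frac{40000}{18432}\,\varepsilon>2\varepsilon.$$
So the expected error exceeds $\varepsilon$, while $K\ge(1000m\sqrt\varepsilon)^{-m}$.

(ii) Use the envelope and the linear map $y(u,\omega)$ of Section D.1 with $m=1$, so that $J=N=4$ and $\gamma=1/4608$. For $\varphi$ admissible on $[-1,1]^T$, define $\omega(z)$ by (11), with $(\varphi(z)-\|z\|_2^2)/T$ in place of $\varphi(u)-\|u\|_2^2$.

Let the noise be $(\xi,\chi)$, where $\chi$ is an independent, uniformly random coordinate vector of $\mathbb R^T$. Put
$$G_n(z,\xi,\chi)=\xi+\min_{i\in[T]}\{y_n(z_i,\omega(z))+1-\chi_i\}.$$
This function is jointly concave on $[-1,1]^T\times\mathbb R^{1+T}$. When $\chi=e_i$, the minimum is attained at $i$. Averaging (10) over $i$ gives $F(z)=A+\gamma\varphi(z)/T$.

Now hide a bump in dimension $T$ with $b=1/10$. Then $K\ge2^T$, and the expected error is at least $\gamma/800>10^{-7}$. ∎

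### D.3 Proof of Theorem 6.3

*The instance.* Take a 3-SAT formula on $\nu$ variables. Split the variables into $k$ blocks of size $b=\lceil\nu/k\rceil$, adding dummy variables if needed.

Put $\ell=8b$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-b}$ of $\{\pm1\}^\ell$. So a greedy search finds, in time $2^{O(b)}$, a code $E:\{0,1\}^b\to\{\pm1\}^\ell$ whose distinct words have inner product at most $\ell/2$.

A decision consists of probability vectors $\lambda^1,\dots,\lambda^k$ on $\{0,1\}^b$ and a number $t\in[0,2]$. Each literal has a probability of being true, which is linear in $\lambda$. For every clause, we require that $t$ plus the probabilities of its literals is at least one.

These constraints define a polytope $\mathcal Z$. The clause constraints are redundant for $t\ge1$. So, after eliminating one weight per block, translating and rescaling, Assumption 2.2(a) holds with $\rho$ polynomial in $k2^b$.

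Let $m=k\ell$, $u^i=\sum_x\lambda^i_xE(x)$ and $u=(u^1,\dots,u^k)\in[-1,1]^m$. Use the data of Section D.1 and the affine map $G=y(u,-ht/4)+\xi\vec 1$. By (10),
$$F\le A+\gamma\|u\|_2^2-h^2t/2,$$
with equality at $t=0$. If the formula is satisfiable, then $\max F=A+\gamma m$.

*Rounding.* Round a decision by choosing a heaviest assignment in each block. Suppose the result does not satisfy the formula. There are two cases.

First, some block may have all weights at most $5/6$. Then
$$\|u^i\|_2^2\le\frac\ell2\Big(1+\sum_x(\lambda_x^i)^2\Big)\le\frac{11\ell}{12}.$$
Otherwise, each literal of a violated clause has probability below $1/6$, so $t>1/2$. Then $h^2t/2\ge h^2/4\ge\gamma m$.

In both cases $F\le A+\gamma m-\gamma m/(12k)$. Set $\varepsilon=\gamma m/(36k)$. By Markov's inequality, if the formula is satisfiable, then an $\varepsilon$-optimal decision rounds to a satisfying assignment with probability at least $2/3$.

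*Running time.* We have $\varepsilon^{-1/2}=\Theta(\sqrt k\,m)$ and $8\nu\le m\le8(\nu+k)$. The instance has length $2^{O(b)}\nu^{O(1)}$ and can be built in that time.

For fixed $k$, an algorithm of the first kind in the theorem would decide 3-SAT in time $2^{o(\nu)+C'\nu/k}$, where $C'$ does not depend on $k$. For large $k$ this contradicts randomized ETH. With $k=\nu$, the reduction and $1/\varepsilon$ are both polynomial, which proves the second statement. ∎

## E Additional Results for a Single Attribute

When $N=1$, Problem (1) maximizes the expected utility of a concave profit, for an arbitrary nondecreasing Lipschitz utility. This case is strictly easier than the general one.

**Theorem E.1.** Suppose $N=1$ and $G$ takes values in $[0,D]$, where $LD\ge1$.

(i) There is an explicit family with floor $c\varepsilon$ that $\varepsilon$-covers every $z$ and satisfies $\log|\mathcal W|\le C\varepsilon^{-1/4}\log^{5/2}(LD/\varepsilon)$. Theorem 5.2 applies to this family.

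(ii) For $\varepsilon\le c$, every randomized $\varepsilon$-optimal algorithm needs $\exp(c\varepsilon^{-1/4})$ queries, even with $L=4$ and $D=3$.

*Proof.* (i) Fix $z$, and let $\phi(t)=-\log\mathbb P\{G(z,\xi)\ge t\}$. This function is convex by Theorem 2.3(i). It is nondecreasing and vanishes for $t\le0$. Put
$$\ell=\log(1/\varepsilon),\quad\delta=\sqrt\varepsilon,\quad\Delta=\varepsilon/L,\quad t^*=\max\{t:\phi(t)\le\ell\}\in[0,D].$$

For $j\ge0$, on the interval $[t^*-2^{j+1}\Delta,\ t^*-2^j\Delta]$, the right derivative of $\phi$ lies in $[0,\ell/(2^j\Delta)]$. Let $k=\lceil\sqrt{\ell/\delta}\rceil$. Cut this interval into at most $2k$ pieces, each of length at most $2^j\Delta/k$, inside which the derivative varies by at most $\ell/(2^j\Delta k)$. On each piece, the right tangent at the left endpoint is within $\ell/k^2\le\delta$ of $\phi$.

Hence, on $[0,t^*-\Delta]$, the function $\phi$ is within $\delta$ of a maximum of $O(k\log(LD/\varepsilon))$ tangents. Their slopes lie in $[0,\ell/\Delta]$ and their intercepts in $[-\ell D/\Delta,0]$. Round the slopes up to multiples of $\delta/D$, round the intercepts up to multiples of $\delta$, and add $\delta$. The resulting maximum $\hat\phi$ satisfies $\phi\le\hat\phi\le\phi+3\delta$ on that interval.

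Let $\hat t$ be the largest multiple of $\Delta$ not exceeding $t^*-\Delta$. The number $\hat t$ and each rounded tangent have $(LD/\varepsilon)^{O(1)}$ possible values. So the number of pairs $(\hat\phi,\hat t)$ obeys the stated bound.

Let $t_v=\min\{t\ge0:f(t)\ge v\}$, with $\min\emptyset=\infty$, so that $p_v(z)=e^{-\phi(t_v)}$. Let $t_v^+$ be $t_v$ rounded up to a multiple of $\Delta/\lceil\ell/\delta\rceil$. Define
$$w(v)=\begin{cases}1,&t_v=0,\\ e^{-\hat\phi(t_v^+)},&0<t_v\le\hat t,\\ 0,&\text{otherwise}.\end{cases}$$
This profile has polynomially many steps and depends only on $f$, $\hat\phi$ and $\hat t$.

Where $w>0$, we have $e^{-4\delta}p_v\le w(v)\le p_v$ and $p_v\ge\varepsilon$. This gives the floor, and by (3) these levels contribute at most $16\varepsilon$ to the error. The levels with $\max\{\hat t,0\}<t_v\le t^*$ have measure at most $2L\Delta=2\varepsilon$. At all remaining levels $p_v<\varepsilon$. The total error is at most $19\varepsilon$, and rescaling $\varepsilon$ proves (i).

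(ii) Let $J=3m+1$ and $h=1/(3J)$, and let $\xi$ have the law (4). For $k\in[J]$, put
$$t_k=\frac{k-1/2}J,\qquad I_k=\Big[t_k-\frac1{4J},\,t_k+\frac1{4J}\Big],\qquad\ell_k(t)=1+t-\frac{t^2}4+\frac{(t-t_k)^2}4.$$
Each $\ell_k$ is affine with slope in $[\frac12,1]$. For $t\in I_k$ and $i\ne k$, we have $\ell_i(t)\ge\ell_k(t)+1/(8J^2)$.

The intervals $\ell_k(I_k)$ are disjoint, since they are the images of the $I_k$ under the strictly increasing function $\min_i\ell_i$. Let $f$ start at zero, rise linearly by $1/J$ on each of these intervals, and be constant elsewhere. Then $f$ is $4$-Lipschitz.

For $\|y\|_\infty\le h^2/2$, let $G=\min_k\ell_k(\xi+y_k)\in[0,3]$. This is jointly concave and monotone in $(y,\xi)$. Since $|y_i-y_k|\le1/(8J^2)$, for $t\in I_k$ we have
$$G\ge\ell_k(t)\iff\xi\ge t-y_k.$$
By (4), $\mathbb Ef(G)$ has the form of the right side of (9), with $c_k=2-t_k$ and $a=h^2$. Step 2 of Section D.1 therefore gives $F=A+\frac38h^5\varphi$ for every admissible $\varphi$.

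Now hide a bump as in Section D.2, with $b=1/10$. With at most $2^{m-1}-1$ queries, the expected error is at least $\frac38h^5m/800\ge cm^{-4}$. Taking $m$ to be a sufficiently small constant multiple of $\varepsilon^{-1/4}$ proves (ii). ∎
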